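# Denoising Means Beat Denoising Samples: The Optimal Cost of Posterior Sampling with Log-Concave Diffusion Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion prior can enter a posterior sampler in two ways. Plug-and-play split Gibbs sampling *draws* from the denoising posterior, whereas samplers based on regularization by denoising (RED) evaluate only its *mean*. We determine the optimal cost per posterior sample under each kind of access, up to logarithmic factors. The setting is a high-dimensional linear inverse problem with Gaussian noise, a log-concave and possibly nonsmooth prior, and condition number $\kappa$.

Any algorithm that only draws needs $\Omega(\min\{\kappa,d\})$ calls per sample, however it adapts its inputs and noise levels. Split Gibbs sampling is therefore optimal among such algorithms when $d\ge\kappa$. With the mean at a single noise level, a kinetic sampler returns $n$ nearly independent samples of the exact posterior using $\widetilde O(\kappa+n\sqrt\kappa)$ evaluations and one final draw per sample. Dimension and accuracy enter only through logarithms. In high dimension, $\Omega(n\sqrt\kappa)$ calls are necessary even when means and draws are available at every noise level.

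## 1 Introduction

In image restoration one observes $y=Az+\text{noise}$, where $z\in\mathbb R^d$ is the unknown image and the noise has law $\mathcal N(0,\Omega^{-1})$. A prior $p$ gives the posterior

$$\pi(z)\propto p(z)\exp\!\big[-\tfrac12|Az-y|_\Omega^2\big],\qquad |u|_\Omega^2=u^\top\Omega u .$$

When $p$ is represented by a diffusion model, it is accessed through the denoising posteriors

$$p(z\mid x;\rho)\propto p(z)\exp\!\big[-|x-z|^2/(2\rho^2)\big].$$

The **stochastic denoiser** $S_\rho(x)$ returns a fresh draw from this law and nothing else. The **one-shot denoiser** $D_\rho(x)$ returns its mean. The first runs a reverse diffusion, while the second is a single network evaluation.

Nguyen and Nguyen (2026) compare samplers of both kinds and measure similar running times. They then add momentum to the sampler that uses $D_\rho$ and observe a speed-up. Their analysis gives only the unaccelerated dependence on the condition number, together with a dimension-dependent discretization bias.

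This leaves open which denoiser is more useful and how much acceleration either permits. Our contributions are the following.

- **Draws cannot be accelerated.** No use of momentum, dual variables or annealing improves on split Gibbs sampling in the worst case, beyond logarithms, when $d\ge\kappa$ (Theorem 3.7). This already holds for one missing pixel and a nearly standard Gaussian prior.
- **Means give a quadratic speed-up.** A kinetic sampler needs $\widetilde O(\sqrt\kappa)$ calls per sample, with no power of the dimension and no splitting bias (Corollary 3.6). Its burn-in costs as much as one split Gibbs sample, up to logarithms.
- **The speed-up is optimal.** The lower bound holds per sample, so it cannot be avoided by sharing work between samples (Theorem 3.8).

## 2 Related Work

We first recall the split model and its connection with RED. We then compare the known guarantees.

### 2.1 Split Gibbs sampling (SGS)

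For $\rho>0$ and a positive definite matrix $\tilde\Omega$, SGS (Vono et al., 2019) alternates the two conditionals of

$$\pi_\rho(x,z)\propto p(z)\exp\!\Big[-\frac{|x-z|^2}{2\rho^2}-\frac12|Ax-y|^2_{\tilde\Omega}\Big].$$

The $z$-update is a call to $S_\rho(x)$, as in PnP-SGS (Coeurdoux et al., 2024). The $x$-update draws from $\mathcal N(M(z),Q^{-1})$, where

$$Q=A^\top\tilde\Omega A+\rho^{-2}I,\qquad M(z)=Q^{-1}(A^\top\tilde\Omega y+\rho^{-2}z).$$

The $z$-marginal is the posterior for noise covariance $\tilde\Omega^{-1}+\rho^2AA^\top$. If $\|A^\top\Omega A\|\le L$, it therefore equals $\pi$ for the choice

$$\rho^2=\frac1{2L},\qquad \tilde\Omega^{-1}=\Omega^{-1}-\rho^2AA^\top\succ0. \tag{1}$$

This correction is known; see Marnissi et al. (2018), Bruna and Han (2024), and Wang et al. (2026).

### 2.2 Regularization by denoising (RED)

Let $p_\rho=p*\mathcal N(0,\rho^2I)$. The $x$-marginal of $\pi_\rho$ is proportional to $p_\rho(x)\exp[-\frac12|Ax-y|^2_{\tilde\Omega}]$. By Tweedie's formula, its prior score is $(D_\rho(x)-x)/\rho^2$. This is the force used by RED (Romano et al., 2017; Faye et al., 2024), so we call this marginal the *RED posterior*.

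Let $\bar\pi=e^{-V}$ be the law of $Q^{1/2}x$, and let $\mu$ be the law of $Q^{1/2}M(z)$, both under $\pi_\rho$. Then

$$\bar\pi=\mu*\mathcal N(0,I),\qquad \nabla V(u)=u-Q^{1/2}M\big(D_\rho(Q^{-1/2}u)\big). \tag{2}$$

Thus a gradient of $V$ costs one call to $D_\rho$. Moreover,

$$\nabla^2V(u)=I-\operatorname{Cov}(\mu_u),\qquad \mu_u(dz)\propto e^{-|u-z|^2/2}\mu(dz). \tag{3}$$

### 2.3 Known guarantees

Suppose $\pi$ is $m$-strongly log-concave, and put $\kappa=L/m$. Under (1), SGS is the proximal sampler with unit step for the $\frac1{2\kappa}$-strongly log-concave law $\mu$. It contracts $W_2$ by $(1+\frac1{2\kappa})^{-1}$ per sweep (Lee et al., 2021; Chen et al., 2022). Its Gaussian step converts this into a total variation bound. Hence SGS needs $\widetilde O(\kappa)$ calls to $S_\rho$ per sample.

One can instead apply a general gradient-based sampler to (2). The best accelerated bound we know is $\widetilde O(\sqrt\kappa\,d^{1/4})$ from a warm start (Chen et al., 2026a; Yuan et al., 2026). Subpolynomial dependence on $d$ is known for well-conditioned targets (OpenAI, 2026) and within the proximal sampler (Guo et al., 2026).

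High-order diffusion samplers (Gatmiry et al., 2026; Becker et al., 2026) need the scores of the *target* at all noise levels. A model of the prior does not supply those of the posterior.

Lower bounds are known for noisy gradients (Chatterji et al., 2022), for a single Gaussian sample from matrix–vector products (Chewi et al., 2024; Zhou and Suzuki, 2026), and for unconditional diffusion sampling (Xun and Price, 2026). We know of none that separates the two denoisers.

**Table 1.** Calls per posterior sample after burn-in, in high dimension.

| Access to the prior | Earlier upper bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Draws only | $\widetilde O(\kappa)$ | unchanged | $\Omega(\kappa)$ |
| Means and draws | $\widetilde O(\min\{\kappa,\sqrt\kappa\,d^{1/4}\})$ | $\widetilde O(\sqrt\kappa)$ | $\Omega(\sqrt\kappa)$ |

## 3 Proposed Method

### 3.1 A kinetic sampler for the split model

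The sampler moves on $\bar\pi$ and draws $z$ only when an output is required, in the manner of walk-jump sampling (Saremi and Hyvärinen, 2019). The motion is randomized Hamiltonian dynamics (Bou-Rabee and Sanz-Serna, 2017), integrated by collocation (Lee et al., 2018).

From now on, $x$ denotes the whitened variable in (2). Suppose $\nabla^2V\succeq I/K$. Write

$$H(x,v)=V(x)+|v|^2/2,\qquad \Pi=\bar\pi\otimes\mathcal N(0,I),$$

and let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla V(x)$. This flow preserves $\Pi$. Each occurrence of $\xi$ denotes a fresh standard Gaussian vector, and $c,C$ denote positive absolute constants.

Given an integer $k$, set

$$h=\frac1{200k},\qquad \lambda=\frac kh,\qquad \gamma=\frac1{2\sqrt K},\qquad s=2^{-k/8},\qquad \tau=\frac{s^2}\lambda .$$

**Integrator.** Let $c_1,\dots,c_k$ be the Gauss quadrature nodes for the weight $1-u$ on $[0,1]$. Let $\ell_j$ be their Lagrange polynomials, and put $a_j(\sigma)=\int_0^\sigma(\sigma-u)\ell_j(u)\,du$. For $t\le h$, define

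$$q_i^0=x+c_itv,\qquad q_i^{r+1}=q_i^0-t^2\sum_ja_j(c_i)\nabla V(q_j^r), \tag{4}$$

$$\Psi_t(x,v)=\Big(x+tv-t^2\sum_ja_j(1)\nabla V(q_j^k),\ \ v-t\sum_ja_j'(1)\nabla V(q_j^k)\Big).$$

One evaluation of $\Psi_t$ uses $k(k+1)$ calls to $D_\rho$.

**Epoch.** Draw $v\sim\mathcal N(0,I)$ and repeat the following steps.

1. Draw $t\sim\operatorname{Exp}(\lambda+\gamma)$ and replace $(x,v)$ by $\Psi_t(x,v)$.
2. With probability $\gamma/(\lambda+\gamma)$, end the epoch and return $x+s\xi$. Otherwise add $\tau\xi$ to $(x,v)$.

**Round.** Add $s\xi$ to $x$ and run $k$ epochs. Abort the round, returning the current position, if some $t$ exceeds $h$ or an epoch would exceed $N_1=\lceil k(1+\lambda/\gamma)\rceil$ steps.

**Sampler.** Start from any point $x_0$.

1. For burn-in, replace $x$ by the position of $\Psi_h(x,\xi)$, a total of $\lceil16kK/h^2\rceil$ times. Then add $s\xi$.
2. Run $n$ consecutive rounds, with outputs $X_1,\dots,X_n$.
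3. Return $Z_i=S_\rho(Q^{-1/2}X_i)$ for $i=1,\dots,n$.

### 3.2 Theoretical analysis

**Assumption 3.1.** The prior $p$ is a log-concave probability density. It may be nonsmooth and may vanish outside a convex set.

Under this assumption $\mu$ is log-concave, and each $\mu_u$ is $1$-strongly log-concave. By (3), $0\preceq\nabla^2V\preceq I$.

**Assumption 3.2.** The posterior $\pi$ is $m$-strongly log-concave, $\|A^\top\Omega A\|\le L$, and $\kappa=L/m\ge1$.

The next three results use only Assumption 3.1 and $\nabla^2V\succeq I/K$. They hold for any $\rho$ and $\tilde\Omega$.

#### 3.2.1 The exact dynamics

An *ideal* epoch uses $\Phi_t$ in place of $\Psi_t$ and is never aborted.

**Proposition 3.3.** Suppose $\eta:=sd\sqrt K\le1$. If an ideal epoch maps the law $\nu_0$ to $\nu_1$, then

$$\mathrm{KL}(\nu_1\|\bar\pi)\le\big(\tfrac34+C\eta\big)\mathrm{KL}(\nu_0\|\bar\pi)+C\eta .$$

Appendix A contains the proof. Acceleration of the unperturbed dynamics is known in $L^2$ (Lu and Wang, 2022) and in entropy (Mitra et al., 2026). The transport argument we use is that of Lu (2026). We adapt it to tolerate the small noise that permits comparison with the numerical chain.

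#### 3.2.2 Discretization error

**Lemma 3.4.** Along the flow started from $\Pi$,

$$\Big\|\frac{d^k}{dt^k}\nabla V(x_t)\Big\|_{L^2}\le(24k^2)^k\sqrt d .$$

Consequently, for $t\le h$,

$$\|\Psi_t-\Phi_t\|_{L^2(\Pi)}\le\delta:=Ck^22^{-k}\sqrt d .$$

The proof is in Appendix B. The power of $d$ does not grow with $k$, which allows steps of inverse-logarithmic length. Gaussian smoothing is also used to gain regularity by Chen et al. (2026b) and OpenAI (2026).

#### 3.2.3 Cost of the sampler

**Theorem 3.5.** Let $n\ge1$ and $0<\varepsilon<1/2$. Set

$$k=\Big\lceil C_0\log\frac{ndK(2+|\nabla V(x_0)|)}{\varepsilon}\Big\rceil,$$

where $C_0$ is a sufficiently large absolute constant. Then the law of $(X_1,\dots,X_n)$ is within $\varepsilon$ of $\bar\pi^{\otimes n}$ in total variation. On every run, the number of calls to $D_\rho$ is $O(k^5K+nk^6\sqrt K)$.

Appendix C gives the proof. Suppose that $\tilde\Omega=\Omega$ and that $D_\rho$ has Lipschitz constant $\omega<1$, the contractivity assumed by Nguyen and Nguyen (2026). The negative log-density of the RED posterior then has Hessian at least $(1-\omega)Q$. It is thus sampled at cost $\widetilde O((1-\omega)^{-1/2})$ per sample, for every forward operator and noise covariance.

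**Corollary 3.6.** Under Assumptions 3.1 and 3.2, use (1) and $K=1+2\kappa$. Then $(Z_1,\dots,Z_n)$ is within $\varepsilon$ of $\pi^{\otimes n}$ in total variation. The cost is $O(k^5\kappa+nk^6\sqrt\kappa)$ calls to $D_\rho$ and $n$ calls to $S_\rho$, all at one noise level.

*Proof.* The affine map $z\mapsto Q^{1/2}M(z)$ is invertible and $\rho^{-1}$-Lipschitz. Hence $\mu$ is $m\rho^2$-strongly log-concave, and (3) gives

$$\nabla^2V\succeq\Big(1-\frac1{1+m\rho^2}\Big)I=\frac I{1+2\kappa}.$$

Apply Theorem 3.5. The final step samples $\pi_\rho(z\mid x)$, and the $z$-marginal of $\pi_\rho$ is $\pi$. ∎

The final draw can also be approached using means alone. Given $u$ at noise level $\rho$, the variable at level $\rho/\sqrt2$ has density proportional to $p_{\rho/\sqrt2}(x)e^{-|x-u|^2/\rho^2}$. This is a RED posterior with $K\le2$. By Theorem 3.5, each halving of the noise variance costs polylogarithmically many evaluations.

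### 3.3 Lower bounds

An algorithm knows $A,\Omega,y,m,L$ and may use unlimited computation and randomness. It chooses the input and noise level of each call adaptively. It *produces $n$ samples with error $\varepsilon$* if its joint output law is within $\varepsilon$ of $\pi^{\otimes n}$ in total variation. Its cost is its maximum number of calls.

**Theorem 3.7.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge2$, $\kappa\ge1$ and $n\ge1$. Let $A$ delete the last coordinate, let $\Omega=\frac\kappa2I$, and fix any $y$. There are two priors $p_\pm$ with

$$\tfrac12I\preceq-\nabla^2\log p_\pm\preceq\tfrac32I$$

such that any algorithm that calls only stochastic denoisers, and produces $n$ samples with error $\varepsilon_0$ for both priors, has cost at least $c\,n\min\{\kappa,d\}$.

The proof is in Appendix D. A draw at a large noise level almost never lands where the posterior lives. A draw at a small noise level can land there, but then reveals little about the missing pixel.

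**Theorem 3.8.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge1$, and let $d\ge2n\kappa^3$ be even. Let $A$ keep the first $d/2$ coordinates, with $\Omega=I$ and $y=0$.

Suppose an algorithm, calling both denoisers at arbitrary noise levels, produces $n$ samples with error $1/10$ for every centered $\kappa^{-1}$-strongly log-concave Gaussian prior. Then its cost is at least $c\,n\sqrt\kappa$.

Appendix E proves this. The bounds match Corollary 3.6 and the SGS guarantee, up to logarithms, when $n\ge\sqrt\kappa$ and $d\ge2n\kappa^3$.

**Warm starts.** From an initial law with density at most $B$ relative to the target, burn-in can be omitted after replacing $\varepsilon$ by $\varepsilon/B$ in $k$. Theorem 3.7 still holds when such a start is supplied with $B=e$. So for $d\ge\kappa$ the two denoisers are also separated for a single sample from a warm start.

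**Precision.** Theorem 3.5 tolerates a uniform error of $2^{-k}$ in $\nabla V$, which is inverse polynomial. Some inverse-polynomial precision is necessary. For $n=1$, the means of the two priors in Theorem 3.7 differ by at most $C\rho/\sqrt{\min\{\kappa,d\}}$ at every input and every level $\rho$.

Both remarks are verified at the ends of Appendices C and D.

## 4 Conclusion

For log-concave priors in high dimension, a posterior sample costs $\widetilde\Theta(\kappa)$ calls when the diffusion model is a black-box sampler. It costs $\widetilde\Theta(\sqrt\kappa)$ calls when its means are available. The cheaper denoiser is thus the one that permits acceleration.

For $n<\sqrt\kappa$ and a cold start, the burn-in term leaves a gap that we have not closed. The lower bounds are worst-case over priors, and the logarithmic powers are not optimized. The results do not cover multimodal priors, and we report no experiments.

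## Appendix A. Proof of Proposition 3.3

We use two standard facts throughout the appendices. An $\alpha$-strongly log-concave law satisfies the Poincaré inequality $\operatorname{Var}f\le\alpha^{-1}\mathbb E|\nabla f|^2$ and Talagrand's inequality $W_2^2\le2\alpha^{-1}\mathrm{KL}$.

Write $E_i=\mathrm{KL}(\nu_i\|\bar\pi)$ and assume $E_0<\infty$. An ideal epoch runs a process $\zeta_t=(x_t,v_t)$ that follows $\Phi$ and receives kicks $\tau\xi$ at rate $\lambda$. It stops at an independent time $S\sim\operatorname{Exp}(\gamma)$ and returns $X=x_S+s\xi$.

**Step 1: entropy balance.** The flow preserves $\mathrm{KL}(\cdot\|\Pi)$. Adding independent centered noise $\omega$ does not decrease differential entropy. Since $\nabla^2H\preceq I$, it increases $\mathbb EH$, and hence the relative entropy, by at most $\mathbb E|\omega|^2/2$.

The expected number of kicks is $\lambda/\gamma$. Conditioning on the clocks and using convexity,

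$$\mathrm{KL}(\operatorname{Law}(X,v_S)\|\Pi)\le E_0+d(\tau^2\lambda/\gamma+s^2)\le E_0+C\eta .$$

Let $\mathcal K(X)=\mathrm{KL}(\operatorname{Law}(v_S\mid X)\|\mathcal N(0,I))$. The chain rule and Talagrand's inequality give

$$E_1+\mathbb E\mathcal K(X)\le E_0+C\eta,\qquad \mathbb E|v_S|\le C\sqrt d\,(1+E_0). \tag{5}$$

**Step 2: a transport inequality.** Let $T=\nabla\psi$ be the Brenier map from $\nu_1$ to $\bar\pi$, and put $\varphi(x)=|x|^2/2-\psi(x)$.

Caffarelli's theorem states that the Brenier map from $e^{-U}$ to $e^{-V}$ is $\sqrt{\beta/\alpha}$-Lipschitz when $\nabla^2U\preceq\beta I$ and $\nabla^2V\succeq\alpha I$ (Caffarelli, 2000; Chewi and Pooladian, 2023). As $\nu_1$ is a Gaussian convolution, we may take $\beta=s^{-2}$. Therefore $\|\nabla^2\varphi\|\le\sqrt K/s$ almost everywhere.

The Monge–Ampère equation holds almost everywhere (McCann, 1997):

$$\log\frac{d\nu_1}{d\bar\pi}(x)=V(x)-V(Tx)+\log\det\nabla T(x).$$

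We have $\mathbb E\exp[\xi^\top(I-\nabla T)\xi/2]=(\det\nabla T)^{-1/2}$. The Donsker–Varadhan inequality thus gives

$$\mathbb E[v_S^\top\nabla^2\varphi(X)v_S\mid X]\le2\mathcal K(X)-\log\det\nabla T(X).$$

Convexity gives $-\nabla V(X)\cdot\nabla\varphi(X)\le V(TX)-V(X)$. Adding these bounds and using (5),

$$\mathcal I:=\mathbb E\big[v_S^\top\nabla^2\varphi(X)v_S-\nabla V(X)\cdot\nabla\varphi(X)\big]\le2E_0-3E_1+C\eta. \tag{6}$$

**Step 3: a lower bound on $\mathcal I$.** Define

$$f_1(x,v)=\mathbb E\varphi(x+s\xi),\qquad f_2=\mathcal Lf_1,\qquad \mathcal L=v\cdot\nabla_x-\nabla V\cdot\nabla_v .$$

The functions $f_1,f_2,\mathcal Lf_2$ have at most quadratic growth. By the argument of Step 1, $\mathbb E|\zeta_t|^2$ grows at most linearly in $t$. Dynkin's formula therefore gives

$$\gamma\big(\mathbb Ef_i(\zeta_S)-\mathbb Ef_i(\zeta_0)\big)=\mathbb E\mathcal Lf_i(\zeta_S)+e_i,\qquad e_i=\lambda\,\mathbb E[f_i(\zeta_S+\tau\xi)-f_i(\zeta_S)].$$

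The Hessian bound on $\varphi$ and (5) imply

$$|e_1|\le\lambda\frac{\sqrt K}s\tau^2d\le\eta,\qquad |e_2|\le\lambda\frac{\sqrt K}s\tau\sqrt d\;\mathbb E|v_S|\le C\eta(1+E_0).$$

The quantity $\mathbb E\mathcal Lf_2(\zeta_S)$ equals $\mathcal I$ with $\nabla V(X)$ replaced by $\nabla V(x_S)$. The two differ by at most

$$s\sqrt d\,W_2(\nu_1,\bar\pi)\le s\sqrt{2dKE_1}\le C\eta(1+E_0).$$

Since $\mathbb Ef_2(\zeta_0)=0$, the two Dynkin identities yield

$$\mathcal I\ge\gamma^2\big(\mathbb E\varphi(X)-\mathbb E\varphi(x_0+s\xi)\big)-C\eta(1+E_0).$$

The function $\varphi$ is an optimal Kantorovich potential for $(\nu_1,\bar\pi)$. By duality, the difference in parentheses is at least

$$\tfrac12W_2^2(\nu_1,\bar\pi)-\tfrac12W_2^2(\operatorname{Law}(x_0+s\xi),\bar\pi)\ge-K(E_0+\eta).$$

As $\gamma^2K=1/4$, comparison with (6) gives $3E_1\le\frac94E_0+C\eta(1+E_0)$. ∎

## Appendix B. Proof of Lemma 3.4

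For tensors, $|\cdot|$ denotes the Hilbert–Schmidt norm.

**Step 1: derivatives in space.** We claim that

$$|\nabla^{l+1}V(x)[u]|\le l!\,|u|\qquad(l\ge1). \tag{7}$$

The case $l=1$ is $\|\nabla^2V\|\le1$. For $l\ge2$ we iterate the Poincaré inequality, as Kothari and Steinhardt (2017) do for moment bounds.

Fix $x$ and take expectations under $\mu_x$. Put

$$\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot z},\qquad P_l(z)=\nabla_\theta^l\,e^{\theta\cdot z-\Lambda(\theta)}\big|_{\theta=0}.$$

Then $\nabla^{l+1}V(x)=-\nabla^{l+1}\Lambda(0)$. Also $P_0=1$, and $\mathbb EP_j=0$ for $j\ge1$.

For a symmetric tensor $B$ with slices $B_i$, we have $\partial_i\langle B,P_l\rangle=l\langle B_i,P_{l-1}\rangle$. The Poincaré inequality and induction give $\mathbb E\langle B,P_l\rangle^2\le(l!)^2|B|^2$.

Differentiating $u\cdot\nabla\Lambda(\theta)=\mathbb E[(u\cdot z)e^{\theta\cdot z-\Lambda(\theta)}]$ a total of $l$ times yields

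$$\langle B,\nabla^{l+1}\Lambda(0)[u]\rangle=\operatorname{Cov}(u\cdot z,\langle B,P_l\rangle)\le l!\,|u|\,|B|.$$

This proves (7). The same bound holds with $H$ in place of $V$.

**Step 2: derivatives in time.** Write $\mathcal Lf=(J\nabla H)\cdot\nabla f$, where $J$ is the standard symplectic matrix. Let $N_j(f)=\|\nabla^jf\|_{L^2(\Pi)}$. All functions below have derivatives of polynomial growth, which justifies the integrations by parts.

For a vector field $w$, two integrations by parts give

$$\mathbb E_\Pi(\nabla H\cdot w-\operatorname{div}w)^2=\mathbb E_\Pi\operatorname{tr}[(\nabla w)^2]+\mathbb E_\Pi[w^\top\nabla^2H\,w].$$

Take $w=J^\top\nabla f$, which has zero divergence. Summing over components if $f$ is tensor-valued, we obtain

$$N_0(\mathcal Lf)\le N_2(f)+N_1(f).$$

Now expand $\nabla^j\mathcal Lf$ by the Leibniz rule. One term is $\mathcal L\nabla^jf$. For each $l\ge1$, there are $\binom jl$ terms in which $l$ derivatives fall on $\nabla H$. Each contracts exactly one index of $\nabla^{l+1}H$ with $\nabla^{j-l+1}f$. By (7) and $\binom jl\,l!\le j^l$,

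$$N_j(\mathcal Lf)\le N_{j+2}(f)+N_{j+1}(f)+\sum_{l=1}^jj^lN_{j-l+1}(f). \tag{8}$$

Let $R=4k$ and

$$M_i=\max_{0\le j\le2(k-i)}R^{-j}N_j(\mathcal L^i\nabla V).$$

We have $N_0(\nabla V)^2=\mathbb E\Delta V\le d$, and (7) gives $N_j(\nabla V)\le j!\sqrt d$. Thus $M_0\le\sqrt d$. Since $j/R\le1/2$, (8) gives

$$M_{i+1}\le(R^2+2R)M_i\le24k^2M_i .$$

The flow preserves $\Pi$, so the first claim follows.

**Step 3: collocation.** The weights $w_j=2a_j(1)$ are positive and sum to one. Put $\|F\|_w^2=\sum_jw_j|F_j|^2$.

If $P=\sum_jF_j\ell_j$, exactness of Gauss quadrature gives $\int_0^12(1-u)|P(u)|^2du=\|F\|_w^2$. Hence

$$\sup_{0\le\sigma\le1}\Big|\sum_ja_j(\sigma)F_j\Big|\le\tfrac12\|F\|_w,\qquad \Big|\sum_ja_j'(1)F_j\Big|\le(k+1)^2\|F\|_w. \tag{9}$$

The first bound is Cauchy–Schwarz. The second follows from it by Markov's inequality for polynomials of degree $k+1$.

Start the flow from $\Pi$ and let $F(\sigma)=\nabla V(x_{\sigma t})$. Let $r_*$ be the supremum on $[0,1]$ of the norm of its Taylor remainder after degree $k-1$. The integral form of the remainder and Step 2 give

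$$\|r_*\|_{L^2}\le\frac{h^k}{k!}(24k^2)^k\sqrt d\le(24ekh)^k\sqrt d\le2^{-k}\sqrt d .$$

Interpolation is exact on the Taylor polynomial. By (9),

$$\Big|x_{\sigma t}-x-\sigma tv+t^2\sum_ja_j(\sigma)F(c_j)\Big|\le r_*,\qquad \Big|v_t-v+t\sum_ja_j'(1)F(c_j)\Big|\le Ck^2r_* .$$

Therefore $e_r=\|(q_i^r-x_{c_it})_i\|_w$ satisfies $e_{r+1}\le e_r/2+r_*$. Also $\|e_0\|_{L^2}\le\sqrt d$, so $\|e_k\|_{L^2}\le3\cdot2^{-k}\sqrt d$. One more use of (9) gives $|\Psi_t-\Phi_t|\le Ck^2(e_k+r_*)$. ∎

## Appendix C. Proof of Theorem 3.5

Call a quantity *negligible* if it is at most

$$\big[kdK(2+|\nabla V(x_0)|)\big]^C\,2^{-k/16}.$$

For large $C_0$, each of the negligible quantities below is at most $\varepsilon/(4n)$. We may also assume that $2^{-k}\le h^2/(16K)$ and that $C\eta\le1/20$ in Proposition 3.3.

**Step 1: burn-in.** We adapt the contraction argument of Chen and Vempala (2019).

By (9), iteration (4) with $t=h$ is an $h^2/2$-contraction in $\|\cdot\|_w$. Let $q$ be its fixed point, and let $G(x,v)$ be the position obtained by using $q$ instead of $q^k$. The fixed-point equation gives $\|q-q^0\|_w\le|\nabla V(x)|+|v|$. Hence the position $\Psi_h^x$ satisfies

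$$|\Psi_h^x(x,v)-G(x,v)|\le2^{-k}(|\nabla V(x)|+|v|). \tag{10}$$

Consider two inputs with the same $v$. Write $\Delta$ for differences, $F_j=\nabla V(q_j)$, and $b=\langle\Delta F,\Delta q\rangle_w$.

Cocoercivity and strong convexity give $b\ge\|\Delta F\|_w^2$ and $b\ge\|\Delta q\|_w^2/K$. By (9), $|\Delta q_j-\Delta x|\le\frac{h^2}2\|\Delta F\|_w$. In particular, $\|\Delta q\|_w^2\ge|\Delta x|^2/2$. It follows that

$$
\begin{aligned}
|\Delta G|^2&\le|\Delta x|^2-h^2\langle\Delta F,\Delta x\rangle_w+\tfrac{h^4}4\|\Delta F\|_w^2\\
&\le|\Delta x|^2-\big(h^2-\tfrac34h^4\big)b\le\Big(1-\frac{h^2}{4K}\Big)|\Delta x|^2 .
\end{aligned}
$$

Let $W_j$ be the $W_2$ distance from $\bar\pi$ after $j$ burn-in steps. Couple the iterate optimally with a sample of $\bar\pi$, give both the same velocity, and move the latter by $\Phi_h$. Using (10) at both points and Lemma 3.4,

$$W_{j+1}\le\Big(1-\frac{h^2}{8K}+2^{-k}\Big)W_j+C\delta\le\Big(1-\frac{h^2}{16K}\Big)W_j+C\delta .$$

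Strong convexity gives $W_0\le K(|\nabla V(x_0)|+\sqrt d)$. The final distance is thus at most $W=e^{-k}W_0+CK\delta/h^2$.

After adding $s\xi$, the total variation distance from $\bar\pi$ is at most $W/s+s\sqrt d$. The first term compares Gaussians with different centers. The second follows from Step 1 of Appendix A and Pinsker's inequality. Both are negligible.

**Step 2: an ideal round forgets its input.** Since $\operatorname{Cov}(\bar\pi)\preceq KI$, the differential entropy of $\bar\pi$ is at most that of $\mathcal N(0,KI)$. Consequently,

$$\mathbb E_{x\sim\bar\pi}\mathrm{KL}(\mathcal N(x,s^2I)\|\bar\pi)\le\tfrac d2\big(1+\log(K/s^2)\big).$$

Let $\mathcal R$ be the kernel of an ideal round. Applying Proposition 3.3 a total of $k$ times,

$$\mathbb E_{x\sim\bar\pi}\mathrm{KL}(\mathcal R(x,\cdot)\|\bar\pi)\le(4/5)^k\,\tfrac d2\big(1+\log(K/s^2)\big)+C\eta .$$

By Pinsker's inequality, $\mathbb E_{x\sim\bar\pi}\mathrm{TV}(\mathcal R(x,\cdot),\bar\pi)$ is negligible.

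**Step 3: a numerical round is close to an ideal round.** Start both at the same $x\sim\bar\pi$, and use the same durations and stopping decisions. The probability of an abort is at most $k(1+N_1)e^{-k}$.

Condition on durations and decisions that cause no abort. There are then at most $N=kN_1$ steps. Before each step, the ideal state has relative entropy at most $(N+1)s^2d$ with respect to $\Pi$, by Step 1 of Appendix A.

Couple the two chains maximally at each step. From a common state, they separate with probability at most $\min\{1,|\Psi_t-\Phi_t|/\tau\}$. This also covers the last step of an epoch, where $v$ is discarded and $s\ge\tau$. By Lemma 3.4 and Pinsker's inequality, the probability that they ever separate is at most

$$N\big(\delta/\tau+s\sqrt{(N+1)d}\,\big).$$

This is negligible. So the numerical kernel $\widehat{\mathcal R}$ has negligible

$$\beta:=\mathbb E_{x\sim\bar\pi}\mathrm{TV}(\widehat{\mathcal R}(x,\cdot),\bar\pi).$$

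**Step 4: conclusion.** Couple the chain of rounds with an i.i.d. sequence from $\bar\pi$ until their first disagreement. The total error is at most the burn-in error plus $n\beta$, which is at most $\varepsilon$.

Burn-in uses $O(k^3K)$ evaluations of $\Psi$, and each round uses $O(k^4\sqrt K)$. Each evaluation costs $O(k^2)$ calls. ∎

For a warm start with density at most $B$, the probability of a disagreement is at most $Bn\beta$. For inexact gradients, (9) shows that a uniform error $2^{-k}$ changes $\Psi_t$ by at most $Ck^22^{-k}$ at every point. This is absorbed into $\delta$ in Steps 1 and 3.

## Appendix D. Proof of Theorem 3.7

**Step 1: the two priors.** Write $z=(u,w)\in\mathbb R^r\times\mathbb R$, where $r=d-1$. Set

$$\sigma^2=\frac2\kappa,\qquad b=\max\Big\{\sigma^2,\frac1r\Big\}\le\frac2{\min\{\kappa,d\}},\qquad \bar u=\frac y{1+\sigma^2}.$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define

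$$\phi(u,w)=\chi\Big(\frac{|u-\bar u|^2}{br}\Big)\sin w .$$

Since $br\ge1$, both $|\nabla\phi|$ and $\|\nabla^2\phi\|$ are bounded by an absolute constant $C_1\ge1$. Put

$$\theta=\frac1{2C_1\sqrt n},\qquad p_\pm(z)\propto\exp\big[-|z|^2/2\pm\theta\phi(z)\big].$$

These priors satisfy the stated Hessian bounds. Assumption 3.2 holds with $m=1/2$ and $L=\kappa/2$.

For any law $\nu$, write $\nu_t\propto e^{t\phi}\nu$. When $|t|\le\theta$, its density relative to $\nu$ lies in $[1/e,e]$. Variances under $\nu_t$ and $\nu$ therefore agree within a factor $e$. The second derivative of $t\mapsto\log\int e^{t\phi}d\nu$ is $\operatorname{Var}_{\nu_t}\phi$, so

$$\mathrm{KL}(\nu_\theta\|\nu_{-\theta})\le2e\theta^2\operatorname{Var}_\nu\phi,\qquad \mathbb E_{\nu_\theta}\phi-\mathbb E_{\nu_{-\theta}}\phi\ge\frac{2\theta}e\operatorname{Var}_\nu\phi. \tag{11}$$

**Step 2: the posteriors differ.** The posteriors $\pi_\pm$ are the tilts by $\pm\theta\phi$ of

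$$\pi_0=\mathcal N\Big(\bar u,\frac{\sigma^2}{1+\sigma^2}I\Big)\otimes\mathcal N(0,1).$$

Under $\pi_0$, Markov's inequality shows that the cutoff equals $1$ with probability at least $1/2$. Also $\mathbb E\sin w=0$ and $\mathbb E\sin^2w>2/5$. Hence $\operatorname{Var}_{\pi_0}\phi\ge1/5$, and (11) gives $\mathrm{TV}(\pi_+,\pi_-)\ge\theta/(5e)$.

The Hellinger affinity is multiplicative and lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$. Thus

$$\mathrm{TV}(\pi_+^{\otimes n},\pi_-^{\otimes n})\ge1-\exp\Big(-\frac{n\theta^2}{50e^2}\Big)=:3\varepsilon_0 ,$$

and $\varepsilon_0$ is an absolute constant.

**Step 3: each draw is nearly uninformative.** For any input $x$ and level $\rho$, the two laws of $S_\rho(x)$ are the tilts by $\pm\theta\phi$ of

$$\nu=\mathcal N\Big(\frac x{1+\rho^2},\,a^2I\Big),\qquad a^2=\frac{\rho^2}{1+\rho^2}.$$

If $a^2\le6b$, the Poincaré inequality gives $\operatorname{Var}_\nu\phi\le6C_1^2b$.

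If $a^2>6b$, we use the fact that a ball has the largest Gaussian measure when centered at the mean. With $\xi\in\mathbb R^r$, Chebyshev's inequality gives

$$\operatorname{Var}_\nu\phi\le\nu\big(|u-\bar u|^2\le3br\big)\le\mathbb P\big(|\xi|^2\le r/2\big)\le\frac8r\le8b .$$

By (11), the two response laws have relative entropy at most $Cb/n$ in either case.

**Step 4: conclusion.** By the chain rule, the two transcripts of $N$ adaptive calls have relative entropy at most $CNb/n$. By Step 2, the two output laws must be at total variation distance at least $\varepsilon_0$. Pinsker's inequality forces $N\ge cn/b$, which proves the theorem. ∎

The law $\pi_0$ does not depend on the sign and has density at most $e$ relative to both posteriors. It is therefore a warm start that conveys no information. Finally, differentiating the mean of $\nu_t$ in $t$ shows that the two denoising means differ by at most $2e\theta a\sqrt{\operatorname{Var}_\nu\phi}\le C\rho\sqrt b$.

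## Appendix E. Proof of Theorem 3.8

We reduce from testing the rank of a random projection, a device also used for trace estimation (Wimmer et al., 2014).

Put $m=1/\kappa$, $d_0=d/2$ and $B=d_0\sqrt m$. For an orthogonal projection $P$, take the prior $\mathcal N(0,(mI+P)^{-1})$.

Every function of $P$ is a linear combination of $I$ and $P$. So a call to either denoiser, at any level, can be simulated with one product with $P$. The posterior is $\mathcal N(0,\Sigma)$, where

$$\Sigma=(mI+P+A^\top A)^{-1}.$$

Write $F(P)=m\operatorname{tr}\Sigma$. Let $f(q)=\mathbb EF(P)$ for a uniformly random projection of rank $q$.

**Step 1: $f(d_0)\le20B$.** Let $P$ project onto the range of a standard Gaussian $d\times d_0$ matrix $\Gamma$. Denote the lower square block of $\Gamma$ by $G$, and put $W=GG^\top/d_0$.

For $z=(u,w)\in\mathbb R^{d_0}\times\mathbb R^{d_0}$, we have $|G^\top w|\le\|\Gamma\|(|Pz|+|u|)$. Also $\|\Gamma\|^2\le16d_0$ except with probability at most $e^{-d_0}$. When this bound holds,

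$$P+A^\top A\succeq\operatorname{diag}(I/3,\,W/48).$$

Therefore

$$f(d_0)\le1+3md_0+\mathbb EU,\qquad U=\alpha\operatorname{tr}(\alpha I+W)^{-1},\qquad \alpha=48m .$$

Let $g_i$ be the columns of $G$. Define

$$R_i=(\alpha I+W-g_ig_i^\top/d_0)^{-1},\qquad U_i=\alpha\operatorname{tr}R_i\ge U,\qquad b_i=g_i^\top R_ig_i/d_0 .$$

The Sherman–Morrison formula gives $U=\sum_i(1+b_i)^{-1}$.

Given $R_i$, the variable $d_0\alpha b_i$ has the law of $\sum_l\omega_l\xi_l^2$, where $\omega_l\in(0,1]$ and $\sum_l\omega_l=U_i$. If $U_i\ge3$, then

$$\mathbb E\Big[\frac1{d_0\alpha b_i}\,\Big|\,R_i\Big]=\int_0^\infty\prod_l(1+2t\omega_l)^{-1/2}dt\le\int_0^\infty(1+2t)^{-U_i/2}dt=\frac1{U_i-2}.$$

Hence

$$\mathbb E[U^2\mathbf 1_{U\ge3}]\le\sum_i\mathbb E[\mathbf 1_{U_i\ge3}\,U_i/b_i]\le3d_0^2\alpha .$$

This gives $\mathbb EU\le3+12B$. As $B\ge1$, the claim follows.

**Step 2: posterior samples reveal the rank.** Eigenvalue interlacing gives $0\le f(q)-f(q+1)\le1$. Counting the kernel of $P+A^\top A$ gives $f(q)\ge d_0-q$.

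We restrict to ranks $d_0-80B\le q\le d_0$. On this range $f(q)\le100B$, and $q\ge d_0/2$ when $\kappa_0$ is large.

The resolvent identity gives $|F(P)-F(P')|\le\kappa\sqrt d\,\|P-P'\|_{\mathrm{HS}}$. A function on $SO(d)$ that is $1$-Lipschitz for this norm has variance at most $C/d$ under Haar measure (Meckes, 2019, Chapter 5). Writing $P=OP_0O^\top$, we get $\operatorname{Var}F(P)\le C\kappa^2$.

Let $z_1,\dots,z_n$ be exact posterior samples, and put $T=\frac mn\sum_i|z_i|^2$. Given $P$, its mean is $F(P)$ and its variance is $2m^2\operatorname{tr}(\Sigma^2)/n\le2F(P)/n$. Since $B/n\ge\kappa^2$,

$$\mathbb ET=f(q),\qquad \operatorname{Var}T\le C_2B/n$$

for an absolute constant $C_2\ge1$.

Set $j=\lceil13\sqrt{C_2B/n}\,\rceil$. For large $\kappa_0$ we have $j\le40B$, so some multiple $r$ of $j$ lies in $[40B,80B]$. By Step 1,

$$f(d_0-r)-f(d_0)\ge r-20B\ge r/2 .$$

Some pair of ranks $q,q+j$ in $[d_0-r,d_0]$ therefore satisfies $f(q)-f(q+j)\ge j/2$.

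Threshold $T$ at the midpoint of these two means. By Chebyshev's inequality, this test errs with probability at most $1/10$ under each rank. The algorithm has error at most $1/10$ for every $P$. Its output laws under the two ranks must thus be at total variation distance at least $3/5$.

**Step 3: few products do not reveal the rank.** If the cost $N$ exceeds $d_0/4$, the theorem already holds. Assume $N\le d_0/4$.

The span of the earlier queries and answers is $P$-invariant, and $P$ is known on it. We may therefore assume that each new query $e$ is a unit vector orthogonal to this span.

After $i$ queries, the span almost surely has dimension $2i$, and $P$ has rank $i$ on it. Conjugating $P$ by an orthogonal map that fixes the span pointwise leaves the transcript unchanged. So, given the transcript, $P$ is a uniformly random projection of rank $q-i$ on the orthogonal complement. The next answer is

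$$Pe=\beta e+\sqrt{\beta(1-\beta)}\,e',\qquad \beta\sim\operatorname{Beta}\Big(\frac{q-i}2,\frac{d-q-i}2\Big).$$

Here $e'$ is an independent uniform unit vector orthogonal to $e$ and to the span. Its law does not depend on $q$.

Changing $q$ to $q+j$ tilts the law of $\beta$ by $\frac j2\log\frac\beta{1-\beta}$. Under $\operatorname{Beta}(a,b)$ with $a,b\ge1$, the variance of $\log\frac\beta{1-\beta}$ is a sum of two trigamma values and is at most $2/a+2/b$. Both parameters remain at least $d_0/8$ along the tilt. Each query thus contributes at most

$$\frac12\Big(\frac j2\Big)^2\frac{32}{d_0}=\frac{4j^2}{d_0}$$

to the relative entropy of the transcripts.

Pinsker's inequality and Step 2 now give $3/5\le j\sqrt{2N/d_0}$. Since $j^2\le CB/n$, we conclude that $N\ge c\,nd_0/B=c\,n\sqrt\kappa$. ∎
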